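# Beyond the Spectral Loss: A Sharp Threshold for the Linear Transferability of Barlow Twins Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral contrastive representations transfer across domains when each target class is better connected to its own source class than to the others (HaoChen, Wei, Kumar and Ma, 2022). We determine how far this guarantee extends to the closely related Barlow Twins loss. The answer depends on the weight $\beta\in(0,1]$ of its off-diagonal term, and changes at $\beta_c=3-2\sqrt2\approx0.172$. For $\beta\le\beta_c$, which includes the standard choice $0.005$, no classifier built from the features and source labels beats random guessing in the worst case. This holds on graphs with no edges between classes, where the spectral loss transfers perfectly. For $\beta>\beta_c$, the features encode the correspondence between domains with a reversed sign, and a new linear head recovers it. The connectivity gap needed for transfer diverges as $\Theta(1/(\beta-\beta_c))$. Our results concern global minimizers of the population loss at widths that are powers of two.

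## 1 Introduction

A linear classifier trained on contrastive representations of one domain is often accurate on another (Shen et al., 2022). HaoChen et al. (2022) call this *linear transferability*. They prove it for a generalized spectral contrastive loss, using a head called preconditioned feature averaging (PFA). Their main assumption is that a target class expands to its own source class $\tau$ times more than to any other. Under it, they bound the target error by $\widetilde O(1/\tau)$ for constant intra-cluster conductance and a constant number of classes.

They also point out the resemblance of their loss to Barlow Twins (Zbontar et al., 2021). Later work supports the comparison: both losses select leading eigenfunctions of the positive-pair graph. Linear *separability* depends only on the span of the features, so one might expect the transfer theorem to carry over as well.

We show that it does not. Let $\beta$ be the off-diagonal weight of Barlow Twins, and let there be $r$ classes. For balanced clusters of conductance $1/8$ and $\tau\ge24$, the minimax target error of a learner that sees the features and the source labels is

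$$
\mathcal R(\beta,\tau)=
\begin{cases}
1-1/r & \text{if } (\beta-\beta_c)\tau<1/3,\\[2pt]
O\big((\beta-\beta_c)^{-2}\tau^{-2}\big) & \text{otherwise,}
\end{cases}
\qquad \beta_c=3-2\sqrt2 .
\tag{1}
$$

The lower bound covers nonlinear heads with unlimited labeled source data and unlabeled target data. It comes from a single representation that is globally optimal for $r!$ graphs, one for each matching of target clusters to classes.

The familiar heads can do worse than guessing. For every $\beta\in(0,1]$, we give block graphs on which PFA and the logistic probe misclassify every target point.

Transfer depends on the variance that a loss assigns to each eigenfunction. The spectral loss gives more variance to smoother eigenfunctions. For Barlow Twins the dependence need not be monotone, and its slope at the cluster eigenvalues can vanish or change sign.

**Additional Related Works.** We use the graph framework of HaoChen et al. (2021). Garg et al. (2023) and Qu and Xie (2024) exhibit failures of transfer in which the connectivity assumptions are violated. Our examples satisfy these assumptions with the largest possible gap.

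Balestriero and LeCun (2022), Chapman et al. (2023) and Agrawal et al. (2024) relate Barlow Twins to canonical correlation analysis and leading eigenspaces. Dai et al. (2026) treat general $\beta$ under an identity-covariance constraint, which fixes the variances that matter here. Closest to our mechanism, Simon et al. (2023) show that the unnormalized loss with $\beta=1$ scales each learned direction by the inverse square root of its eigenvalue. To our knowledge, none of these works gives a lower bound or a threshold for transfer under the connectivity assumptions.

## 2 Preliminaries

**The positive-pair graph.** Let $\mathcal X$ be a set of size $N$. Let $w(x,x')$ be a symmetric distribution of positive pairs, with marginal $w(x)>0$. Extend $w$ to sets by summation, and write $\phi(A,A')=w(A,A')/w(A)$.

We work in $L^2(w)$, and operator norms are spectral norms. The random-walk operator and the Laplacian are

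$$Pg(x)=\sum_{x'}\frac{w(x,x')}{w(x)}g(x'),\qquad L=I-P.$$

The eigenvalues of $L$ are $0=\lambda_1\le\dots\le\lambda_N\le2$. We write $J$ for the projection onto constants.

**The Barlow Twins loss.** For $f:\mathcal X\to\mathbb R^k$, define $F:\mathbb R^k\to L^2(w)$ by $Fv=\langle f(\cdot),v\rangle$. The covariance, cross-correlation and kernel of $f$ are

$$\Sigma=F^*F,\qquad \Gamma=F^*PF=\mathbb E[f(x)f(x^+)^\top],\qquad K=FF^*.$$

A *minimizer* means a global minimizer of

$$\mathcal L^{\rm BT}_\beta(f)=\sum_i(1-\Gamma_{ii})^2+\beta\sum_{i\ne j}\Gamma_{ij}^2$$

over all $f$ whose coordinates have mean zero and variance one. This constraint is the population form of the batch normalization in Barlow Twins. Throughout, $\beta\in(0,1]$.

**Feature averaging.** The loss used by HaoChen et al. (2022) is $\mathcal L_2(f)=\mathbb E\|f(x)-f(x^+)\|^2+2\|\Sigma-I\|_F^2$. By their Proposition C.1, its optimal kernel is a best rank-$k$ approximation of $(I+P)/2$.

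Given source classes $S_1,\dots,S_r$, let $b_j=\mathbb E[f(x)\mid x\in S_j]$. For balanced classes, PFA with parameter $t\ge1$ predicts the $j$ maximizing

$$\langle f(x),\Sigma^{t-1}b_j\rangle=(K^t\mathbf 1_{S_j})(x)/w(S_j). \tag{2}$$

### 2.1 Clustering assumptions

The set $\mathcal X$ is partitioned into $m$ clusters. These include source clusters $S_1,\dots,S_r$ and target clusters $T_1,\dots,T_r$, where $r\ge2$. Both $S_i$ and $T_i$ have label $i$. Write $S=\bigcup_iS_i$ and $T=\bigcup_iT_i$, and let $B$ be the ratio of the largest to the smallest mass among these $2r$ clusters. The target error $\mathcal E_T$ is the misclassification probability under $w$ conditioned on $T$.

We use Assumptions 2.2, 2.3 and 3.3 of HaoChen et al. (2022), with $\alpha,\gamma\in(0,1)$.

**Assumption 2.1 (Cross-cluster connections).** For every cluster $C$ and $x\in C$, we have $w(x,\mathcal X\setminus C)\le\alpha w(x)$.

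**Assumption 2.2 (Intra-cluster conductance).** For every cluster $C$ and nonempty $A\subset C$ with $w(A)\le w(C)/2$, we have $\phi(A,C\setminus A)\ge\gamma$.

**Assumption 2.3 (Average relative expansion).** For all $i\ne j$, we have $\phi(T_i,S_i)\ge\tau\max\{\alpha^2,\phi(T_i,S_j)\}$.

These assumptions force $\tau\le1/\alpha$.

A width $k$ is *admissible* if it is a power of two, $m\le k<N$, and $0<\lambda_{k+1}<1$. For such $k$, put $z_i=1/(1-\lambda_{i+1})$ for $i\le k$. Define the *cutoff* $\theta\in(0,1)$ by

$$\frac1k\sum_{i=1}^k(z_i-1+\beta)(1-\theta z_i)_+=\beta. \tag{3}$$

The left side is continuous, exceeds $\beta$ at $\theta=0$, vanishes at $\theta=1$, and strictly decreases while positive. So $\theta$ exists and is unique.

## 3 Main Results on Linear Transferability

A *feature-based learner* receives $f$, the marginal $w(x)$, the partition into clusters, the set $T$, all source labels, and the parameters $\alpha,\beta,\gamma,\tau$. It outputs an arbitrary, possibly randomized, labeling of $T$. It does not see positive pairs. This class includes PFA, linear probes, nearest-neighbor rules and self-training on frozen features.

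Our examples are the following block graphs. Take clusters $S_1,\dots,S_r,U_1,\dots,U_r$, each of mass $1/(2r)$. Subdivide them into a total of $k+1$ nonempty *cells* of arbitrary sizes. For a permutation $\pi$, set $T_i=U_{\pi(i)}$. The graph $G_{\pi,\mu}$ generates a positive pair by drawing $x\sim w$, and then drawing $x^+$ from $w$ conditioned on

- the cell of $x$, with probability $\mu$;
- the cluster of $x$, with probability $1-\mu-2\alpha$;
- the class $S_i\cup T_i$ of $x$, with probability $2\alpha$.

For $0<\mu\le1/\sqrt2$ and $\alpha\le\beta_c/4$, these graphs satisfy Assumptions 2.1–2.3 with $\gamma=1/8$, $B=1$ and $\tau=1/\alpha$. They also satisfy the stronger pointwise Assumption 3.1 of HaoChen et al. (2022). For $k\ge4r$, PFA on a minimizer of $\mathcal L_2$ has zero target error. These facts are checked in Appendix B, where we also prove the lower bound.

**Theorem 3.1.** *Let $0<\alpha\le\min\{\beta,\beta_c\}/4$, and suppose $\Delta:=\beta_c-\beta+\alpha/3>0$. Let $k\ge4r(1+\beta/\Delta)$ be a power of two. There are $\mu\in(0,1/\sqrt2)$ and a single $f:\mathcal X\to\mathbb R^k$ such that:*

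1. *For every $\pi$, the width $k$ is admissible for $G_{\pi,\mu}$ and $f$ is a minimizer. Every other minimizer is an orthogonal transformation of $f$.*
2. *A linear head on $f$ separates all $2r$ clusters without error.*
3. *Given $f$, every feature-based learner has expected target error exactly $1-1/r$ when $\pi$ is uniform.*

At the standard value $\beta=0.005$, any power of two $k\ge5r$ suffices, and $\alpha$ may be arbitrarily small. Increasing the gap $\tau$ therefore cannot restore the guarantee.

Above $\beta_c$, transfer is possible with a different preconditioner. Algorithm 1 locates the eigenvalues of $\Sigma$ that carry the clusters. Among these it favors the *smaller* ones, whereas PFA favors the larger ones.

> **Algorithm 1: Reflected feature averaging**
>
> 1. Compute the class means $b_j$, and the orthonormal eigenpairs $(\sigma_l,v_l)$ of $\Sigma$ with $\sigma_l>0$.
> 2. Let $\sigma_*$ be a weighted median of the $\sigma_l$, with weights $\langle v_l,b_1-b_2\rangle^2/\sigma_l$.
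> 3. Set $\psi(\sigma)=(\sigma_*-\sigma)\,\mathbf 1\{|\sigma-\sigma_*|\le7\alpha\sigma_*\}$.
> 4. Predict $\arg\max_j\sum_l\frac{\psi(\sigma_l)}{\sigma_l}\langle f(x),v_l\rangle\langle v_l,b_j\rangle$.

This is a linear head. Its guarantee, proved in Appendix C, holds on general graphs.

**Theorem 3.2.** *Suppose Assumptions 2.1–2.3 hold, $k$ is admissible, and $f$ is any minimizer. If $\theta<1/2$, then Algorithm 1 has*

$$\mathcal E_T\lesssim\frac{B^3}{(1-2\theta)^2\tau^2\gamma^4},$$

*with a universal implied constant. If $\beta>\beta_c$, then $1-2\theta\ge(\beta-\beta_c)/2$ on every such graph.*

Let $\mathcal R(\beta,\tau)$ be the minimax expected target error of feature-based learners. The maximum is over $r$-class graphs satisfying Assumptions 2.1–2.3 with $B=1$, $\gamma=1/8$ and any $\alpha$, over admissible widths, and over minimizers.

**Corollary 3.3.** *Equation (1) holds for all $\beta\in(0,1]$ and $\tau\ge24$.*

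*Proof.* In the first case, apply Theorem 3.1 with $\alpha=\min\{\beta/4,1/\tau\}$. Here $\alpha\le1/24<\beta_c/4$. Also $\Delta>0$, because $\alpha=1/\tau$ whenever $\beta>\beta_c$. Random guessing gives the matching upper bound. The second case follows from Theorem 3.2. ∎

Thus the threshold is exact, and the required gap just above it is of order $1/(\beta-\beta_c)$. We do not claim that the subsequent decay $\tau^{-2}$ is optimal.

### 3.1 Reversal for standard heads

Theorem 3.1 tunes $\mu$ to defeat every learner. The failure of the usual heads needs no such tuning, as we prove in Appendix D.

**Theorem 3.4.**

*(a) Let $0<\alpha\le\min\{\beta,\beta_c\}/4$ and $0<\mu\le1/2$, and let $k\ge4r$ be a power of two. For every minimizer on $G_{\pi,\mu}$, PFA has target error $1$ for every $t\ge1$. So does the source-trained multinomial logistic probe without intercept, for every positive $\ell_2$ penalty.*

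*(b) Suppose Assumptions 2.1–2.3 hold, $k$ is admissible, and $(1-2\theta)(1-\lambda_{k+1})\gamma^4\tau>192B$. Then every minimizer satisfies, for all $i\ne j$,*

$$\mathbb E[\langle f(x),b_i\rangle\mid x\in T_i]<\mathbb E[\langle f(x),b_j\rangle\mid x\in T_i].$$

In (b), the mean classifier ranks the correct class last at every target centroid.

### 3.2 Transfer with access to positive pairs

The lower bound concerns what the features themselves retain. It can be avoided by saving the matrix $\Gamma$ from pre-training (see Appendix C).

**Proposition 3.5.** *Suppose Assumptions 2.1–2.3 hold, $k$ is admissible, and $\alpha\le\sqrt\beta/4$. For every minimizer, a linear head computed from $\alpha,\Sigma,\Gamma$ and the $b_j$ has $\mathcal E_T\lesssim B^3/(\tau^2\gamma^4)$.*

## 4 Proof Sketch

**Key challenge:** The correspondence between domains is carried by eigenvalue differences of order $\alpha$ inside the span of the features. We therefore need the kernel $K$ to first order in $L$.

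### 4.1 Warmup case: no normalization

Suppose the features span a $P$-invariant subspace and achieve $\Gamma=I$. On that subspace $K=P^{-1}\approx I+L$, which is the scaling found by Simon et al. (2023). The spectral loss gives $K=I-L/2$. So an edge between two clusters raises their inner product under the spectral loss and lowers it under the unnormalized one.

### 4.2 When the variances are normalized

Normalization limits the total variance to $k$. An eigenfunction with Laplacian eigenvalue $\ell$ then receives variance

$$s(\ell)=a\,z(1-\theta z)_+,\qquad z=\frac1{1-\ell}, \tag{4}$$

where $a>0$ is determined by $\sum_{i\le k}s(\lambda_{i+1})=k$. The direction of transfer is set by the sign of $s'(0)=a(1-2\theta)$.

On every graph $\theta\le(1+\sqrt\beta)^{-2}$, and this bound equals $1/2$ exactly at $\beta_c$. Above $\beta_c$ the sign is therefore known in advance. Algorithm 1 uses that sign, and its narrow window keeps the contribution of the other eigenfunctions at order $\alpha^2/\gamma^2$.

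### 4.3 When $\beta\le\beta_c$

In the block graphs, the cluster eigenfunctions have only two eigenvalues, $\ell=0$ and $\ell=2\alpha$. The matching $\pi$ is encoded in which functions have which eigenvalue. By changing the connections *inside* the clusters, we move $\theta$ until $s(0)=s(2\alpha)$. The kernel then no longer depends on $\pi$. Since the loss is not rotation invariant, we also construct one coordinate system that is optimal for all $\pi$.

## A Barlow Twins representations and spectral decomposition

This appendix derives formula (4), which the other proofs use as a tool. We need two standard facts (Horn and Johnson, 2013) about the compression of a self-adjoint operator to a $j$-dimensional subspace:

- Its ordered eigenvalues are at most the top $j$ eigenvalues of the operator (Cauchy interlacing).
- If all $j$ are equal to them, the subspace is invariant (equality in Ky Fan's maximum principle).

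**Lemma A.1.** *Let $k$ be admissible, and put $s_i=s(\lambda_{i+1})$. For every minimizer, there is an orthonormal basis $u_1,\dots,u_{N-1}$ of the mean-zero functions such that $Lu_i=\lambda_{i+1}u_i$ and*

$$K=\sum_{i\le k}s_i\,u_iu_i^*. \tag{5}$$

*Conversely, if the kernel of $f$ has this form and both $\Sigma$ and $\Gamma$ have constant diagonals, then $f$ is a minimizer.*

*Proof.* Let $f$ be feasible. Let $c_1\ge\dots\ge c_k$ be the eigenvalues of $\Gamma$, with mean $\bar c$ and orthonormal eigenvectors $q_i$. Expanding around $\bar cI$ gives

$$\mathcal L^{\rm BT}_\beta(f)=\Phi(c)+(1-\beta)\sum_i(\Gamma_{ii}-\bar c)^2,\qquad \Phi(c):=k(1-\bar c)^2+\beta\sum_i(c_i-\bar c)^2. \tag{6}$$

A similar splitting appears in Dai et al. (2026).

*Step 1: a constraint on $c$.* Put $h_i=Fq_i$. Then $\langle h_i,Ph_j\rangle=c_i\mathbf 1\{i=j\}$ and $\sum_i\|h_i\|^2=k$. Let $p$ be the number of positive $c_i$.

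For $j\le p$, the space $V_j=\operatorname{span}(h_1,\dots,h_j)$ has dimension $j$. The compression of $P$ to $V_j$ is positive definite, with inverse $\sum_{i\le j}h_ih_i^*/c_i$. Interlacing within the mean-zero functions, applied to the trace of this inverse, gives

$$D_j:=\sum_{i\le j}\big(\|h_i\|^2/c_i-z_i\big)\ge0.$$

Summing by parts, with $c_{k+1}=0$,

$$k-\sum_iz_i(c_i)_+=\sum_{i>p}\|h_i\|^2+\sum_{j\le p}\big(c_j-(c_{j+1})_+\big)D_j\ge0. \tag{7}$$

*Step 2: minimizing $\Phi$.* Let $c_i^*=a(1-\theta z_i)_+$, so that $\sum_iz_ic_i^*=k$. Multiplying (3) by $a$ gives $1-(1-\beta)\bar c^*=\beta a$. Hence

$$\partial_i\Phi(c^*)=2\beta(c_i^*-a)=-2\beta a\min\{\theta z_i,1\}.$$

By (7),

$$\sum_i\min\{\theta z_i,1\}\,c_i\le\theta k=\sum_i\min\{\theta z_i,1\}\,c_i^*.$$

Thus $\langle\nabla\Phi(c^*),c-c^*\rangle\ge0$. Since $\Phi$ is strictly convex, $\mathcal L^{\rm BT}_\beta(f)\ge\Phi(c^*)$, and equality requires $c=c^*$.

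*Step 3: attainment.* Suppose $f$ satisfies the hypotheses of the converse. Its coordinates have mean zero, and they have variance one because $\operatorname{tr}\Sigma=\sum_is_i=k$. The nonzero eigenvalues of $\Gamma$ are those of $PK$, so $c=c^*$. By (6), the loss is $\Phi(c^*)$, and $f$ is a minimizer.

Such an $f$ exists. Since $k$ is a power of two, a Hadamard matrix gives an orthonormal basis $(q_i)$ with entries $\pm k^{-1/2}$. Take $f=\sum_i\sqrt{s_i}\,u_iq_i$.

*Step 4: equality.* Every minimizer therefore has $c=c^*$ and equality in (7). So $h_i=0$ for $i>p$, and $D_j=0$ at each $j\le p$ with $c^*_j>c^*_{j+1}$. At such an index, interlacing is tight and $V_j$ is $P$-invariant.

Let $j'<j$ be consecutive such indices, starting from $j'=0$. Since $\theta>0$, we have $z_i=z_j$ for $j'<i\le j$. Thus $P$ acts as $1/z_j$ on $V_j\cap V_{j'}^\perp$. Each of these $h_i$ is orthogonal to $PV_{j'}=V_{j'}$, so it lies in that space. It follows that $h_1,\dots,h_p$ are orthogonal eigenfunctions with $\|h_i\|^2=z_ic_i^*=s_i$. Since $K=\sum_ih_ih_i^*$, normalizing them and completing to an eigenbasis gives (5). ∎

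The next lemma is the source of the constant $\beta_c$.

**Lemma A.2.** *We have $\theta\le(1+\sqrt\beta)^{-2}$. If $\beta>\beta_c$, then $1-2\theta\ge(\beta-\beta_c)/2$.*

*Proof.* Some summand in (3) is at least $\beta$. For that summand, $y=z_i-1$ is positive, and rearranging gives

$$\theta\le\frac{y}{(y+1)(y+\beta)}=\frac1{1+\beta+y+\beta/y}\le\frac1{(1+\sqrt\beta)^2}.$$

Since $(1+\sqrt{\beta_c})^2=2$, for $\beta_c<\beta\le1$ we obtain

$$1-2\theta\ge\frac{2(\sqrt\beta-\sqrt{\beta_c})+\beta-\beta_c}{4}\ge\frac{\beta-\beta_c}{2}.\qquad∎$$

## B Proof of Theorem 3.1

We first verify the stated properties of the block graphs. Let $\Pi'$, $\Pi$ and $\Pi_\pi$ be the projections that average over cells, clusters and classes. The walk on $G_{\pi,\mu}$ is

$$P_\pi=\mu\Pi'+(1-\mu-2\alpha)\Pi+2\alpha\Pi_\pi.$$

From any point, it moves to the other cluster of the same class with probability $\alpha$, and otherwise stays in its cluster. This gives Assumptions 2.1 and 2.3 with $\tau=1/\alpha$. It also gives the pointwise assumption of HaoChen et al. (2022), with minimum same-class expansion $\rho=\alpha\ge8\alpha^2$ and no cross-class edges. The walk resamples from its whole cluster with probability $1-\mu-\alpha\ge1-1/\sqrt2-\beta_c/4=1/4$. This gives Assumption 2.2 with $\gamma=1/8$.

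On mean-zero functions, the nonzero spectrum of $P_\pi$ is:

| Projection | Eigenvalue | Multiplicity |
|---|---|---|
| $\Pi_\pi-J$ | $1$ | $r-1$ |
| $\Pi-\Pi_\pi$ | $1-2\alpha$ | $r$ |
| $\Pi'-\Pi$ | $\mu$ | $k+1-2r$ |

The multiplicities sum to $k$, so a power of two $k\ge4r$ is admissible. The optimal kernel for $\mathcal L_2$ agrees with $(I+P_\pi)/2$ on functions that are constant on clusters. On $T_i$, its score (2) is therefore positive for $j=i$ and zero otherwise, so PFA makes no error.

*Proof of Theorem 3.1.*

*Step 1: choosing $\mu$.* Define

$$\zeta=\frac1{1-2\alpha},\qquad\theta_0=\frac1{1+\zeta},\qquad d(z)=(z-1+\beta)(1-\theta_0z)_+-\beta.$$

By (3), the cutoff equals $\theta_0$ exactly when $D(1/\mu)=0$, where

$$D(z)=(r-1)d(1)+r\,d(\zeta)+(k+1-2r)d(z).$$

Since $\theta_0<1/2$ and $\zeta-1\le4\alpha\le\beta$,

$$d(1)=-\beta\theta_0<0,\qquad d(\zeta)=(\zeta-1+\beta)\theta_0-\beta<0. \tag{8}$$

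Also $d(1/\theta_0)=-\beta$, so $D(1/\theta_0)<0$.

On the other hand, $\frac12-\theta_0=\frac{\alpha}{2-2\alpha}\ge\frac\alpha2$. Therefore

$$d(\sqrt2)=\frac{\beta_c-\beta}{\sqrt2}+\sqrt2\,(\sqrt2-1+\beta)\big(\tfrac12-\theta_0\big)\ge\frac{\Delta}{\sqrt2}.$$

Using $d\ge-\beta$ and $k-2r\ge4r\beta/\Delta$, we get $D(\sqrt2)\ge2\sqrt2\,r\beta-2r\beta>0$. By continuity, $D$ has a zero in $(\sqrt2,1/\theta_0)$. Let $1/\mu$ be such a zero. It does not depend on $\pi$.

*Step 2: the kernel does not depend on $\pi$.* With $\theta=\theta_0$, formula (4) gives

$$s(0)=a(1-\theta_0)=a\zeta\theta_0=a\zeta(1-\theta_0\zeta)=s(2\alpha).$$

Also $s(1-\mu)>0$. By Lemma A.1, every minimizer on every $G_{\pi,\mu}$ has the kernel

$$K_0=s(0)(\Pi-J)+s(1-\mu)(\Pi'-\Pi).$$

Two maps into $\mathbb R^k$ with the same kernel differ by an orthogonal transformation.

*Step 3: a common minimizer.* Choose an orthonormal basis of the range of $K_0$ consisting of:

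- $e_1,\dots,e_{r-1}$, which have mean zero, are constant on clusters and are supported on $S$;
- $e'_1,\dots,e'_{r-1}$, with the same properties on $T$;
- $\mathbf 1_S-\mathbf 1_T$, together with a basis of the range of $\Pi'-\Pi$.

Each basis function $e$ is an eigenfunction of $K_0$; call its eigenvalue $s_e$. The $k-2r+2$ functions in the third group are also eigenfunctions of every $P_\pi$.

Let $\eta_1,\dots,\eta_{k/2}\in\{\pm1\}^{k/2}$ be the rows of a Hadamard matrix. For $l<r$, set

$$q_{e_l}=\sqrt{2/k}\,(\eta_l,0),\qquad q_{e_l'}=\sqrt{2/k}\,(0,\eta_l).$$

Assign the vectors $(\eta_l,\pm\eta_l)/\sqrt k$, for $r\le l\le k/2$, bijectively to the third group. The vectors $q_e$ form an orthonormal basis of $\mathbb R^k$. Hence $f(x)=\sum_e\sqrt{s_e}\,e(x)\,q_e$ has kernel $K_0$.

Each coordinate of $f$ has the form $g+\sum_e\pm\sqrt{s_e/k}\,e$, where the sum runs over the third group. The function $g$ is orthogonal to that group, constant on clusters and supported on one domain. Its squared norm is $2(r-1)s(0)/k$. Whenever the walk leaves a cluster it changes domain, so

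$$\langle g,P_\pi g\rangle=(1-\alpha)\|g\|^2\qquad\text{for every }\pi.$$

The third group consists of orthogonal eigenfunctions of $P_\pi$, so it produces no cross terms. Thus $\Sigma$ and $F^*P_\pi F$ have constant diagonals. By Lemma A.1, $f$ is a minimizer for every $\pi$. This proves item 1.

*Step 4: consequences.* The range of $F$ contains $\mathbf 1_C-1/(2r)$ for each cluster $C$, which proves item 2. The learner's input is the same for every $\pi$, while a uniform $\pi$ gives each target point a uniform label. This proves item 3. ∎

## C Proofs of Theorem 3.2 and Proposition 3.5

Both error bounds are trivial unless $\tau\ge\max\{2B,16/\gamma^2\}$, so we assume this. Then $\alpha\le\gamma^2/16$, and $\delta:=4\alpha/\gamma^2$ lies in $[4\alpha,1/4]$. Let $\Pi$ average over clusters, and let $Q$ be the spectral projection of $L$ for $[0,2\alpha]$.

We begin with a standard perturbation argument in the style of Davis and Kahan (1970).

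**Lemma C.1.** *We have $\lambda_m\le2\alpha$ and $\lambda_{m+1}\ge\gamma^2/2$. Moreover,*

$$\|L\Pi\|\le2\alpha,\qquad\|(I-Q)\Pi\|\le\delta,\qquad\|LQ\Pi-\Pi L\Pi\|\le2\alpha\delta.$$

*Proof.* Split the form $\langle g,Lg\rangle=\frac12\sum w(x,x')(g(x)-g(x'))^2$ into pairs within clusters and pairs between clusters. This gives $L=L_{\rm in}+L_{\rm out}$ with $L_{\rm in}\Pi=0$. Assumption 2.1 gives $0\preceq L_{\rm out}\preceq2\alpha I$.

A reversible chain of conductance at least $\gamma$ has spectral gap at least $\gamma^2/2$ (Sinclair and Jerrum, 1989). Applying this to the chain $I-L_{\rm in}$ on each cluster gives $L_{\rm in}\succeq\frac{\gamma^2}2(I-\Pi)$. The eigenvalue bounds and $\|L\Pi\|\le2\alpha$ follow. Then $\|(I-Q)\Pi\|\le\|L\Pi\|/\lambda_{m+1}\le\delta$.

The projections $Q$ and $\Pi$ both have rank $m$, so $\|Q-\Pi\|=\|(I-Q)\Pi\|$. Finally, $LQ\Pi-\Pi L\Pi=(Q-\Pi)L\Pi$. ∎

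Let $w_{\max}$ and $w_{\min}$ be the extreme masses of the source and target clusters. Assumption 2.3 and $\tau\ge2B$ give, for $i\ne j$,

$$\frac{\phi(T_i,S_i)}{w(S_i)}-\frac{\phi(T_i,S_j)}{w(S_j)}\ge\frac{\phi(T_i,S_i)}{w(S_i)}\Big(1-\frac B\tau\Big)\ge\frac{\tau\alpha^2}{2w_{\max}}. \tag{9}$$

The next lemma turns an operator approximation into an error bound.

**Lemma C.2.** *Suppose $M\Pi=\xi(\Pi-J)-\kappa\,\Pi L\Pi+E$, where $\xi\in\mathbb R$ and $\kappa>0$. Then the classifier $\arg\max_j(M\mathbf 1_{S_j})(x)/w(S_j)$ has*

$$\mathcal E_T\le\frac{8B^3\|E\|^2}{(\kappa\tau\alpha^2)^2}.$$

*Proof.* Put $\varepsilon_j=E\mathbf 1_{S_j}$. At $x\in T_i$, class $j$ has score

$$-\xi+\frac{\kappa\,\phi(T_i,S_j)+\varepsilon_j(x)}{w(S_j)}.$$

By (9), a mistake requires $|\varepsilon_i(x)|+|\varepsilon_j(x)|\ge\kappa\tau\alpha^2/(2B)$ for some $j\ne i$. This implies $\sum_j\varepsilon_j(x)^2\ge(\kappa\tau\alpha^2)^2/(8B^2)$. Since $\sum_j\|\varepsilon_j\|^2\le\|E\|^2w(S)\le B\|E\|^2w(T)$, Markov's inequality gives the claim. ∎

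*Proof of Theorem 3.2.* The last assertion is Lemma A.2, so it remains to prove the error bound for $\theta<1/2$.

For $0\le\ell\le2\alpha$, we have $1\le z\le8/7$. Direct calculation from (4) gives

$$\tfrac37a\le s(\ell)\le\tfrac87a,\qquad|s'(\ell)|=az^2|1-2\theta z|\le\tfrac32a,$$

$$|s(\ell)-s(0)-s'(0)\ell|=a\ell^2z^2\,\big|1-\ell-\theta(3-2\ell)\big|\le2a\ell^2. \tag{10}$$

In particular, $\mathcal I=s([0,2\alpha])$ is an interval of length at most $3a\alpha$. By Lemmas A.1 and C.1, $K$ acts as $s(L)$ on the range of $Q-J$.

*The median lies in $\mathcal I$.* Let $g=\mathbf 1_{S_1}/w(S_1)-\mathbf 1_{S_2}/w(S_2)$, so that $F^*g=b_1-b_2$ and $Jg=0$. The weights in Algorithm 1 are the squared coefficients of $g$ along the orthonormal eigenfunctions $Fv_l/\sqrt{\sigma_l}$ of $K$. Their total is at most $\|g\|^2$. The weights with $\sigma_l\in\mathcal I$ sum to at least

$$\|(Q-J)g\|^2\ge(1-\delta^2)\|g\|^2>\tfrac12\|g\|^2.$$

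Hence $\sigma_*\in\mathcal I$, and $3a\alpha\le7\alpha\sigma_*\le8a\alpha$. It follows that $\psi(\sigma)=\sigma_*-\sigma$ on $\mathcal I$ and $|\psi|\le8a\alpha$ everywhere. Also $\psi(0)=0$, because $7\alpha<1$.

*Approximating the scores.* Algorithm 1 is the classifier of Lemma C.2 with $M=\psi(K)$. Put $\xi=\sigma_*-s(0)$ and $\kappa=s'(0)=a(1-2\theta)$. By (10) and $\psi(K)J=0$,

$$M=\xi(Q-J)-\kappa LQ+E_0+\psi(K)(I-Q),\qquad\|E_0\|\le8a\alpha^2\le2a\alpha\delta.$$

Multiply on the right by $\Pi$ and apply Lemma C.1 to the four terms. This gives the hypothesis of Lemma C.2 with

$$\|E\|\le(3+2+2+8)\,a\alpha\delta=60a\alpha^2/\gamma^2.$$

Therefore $\mathcal E_T\le8\cdot60^2B^3/((1-2\theta)\tau\gamma^2)^2$. ∎

*Proof of Proposition 3.5.* By Lemma A.2, $1-\theta\ge\frac34\sqrt\beta>2\alpha$. So $s>0$ on $[0,2\alpha]$. By (5), the range of $F$ is $L$-invariant and contains the range of $Q-J$.

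Let $W$ be the square root of the pseudoinverse of $\Sigma$. Then $FW$ is a partial isometry onto the range of $F$, and

$$\widehat L:=W(\Sigma-\Gamma)W=(FW)^*L(FW).$$

With $h(\ell)=-\ell\,\mathbf 1\{\ell\le2\alpha\}$, it follows that $FWh(\widehat L)WF^*=-LQ$. Use the scores $f(x)^\top Wh(\widehat L)Wb_j$. By Lemma C.1, Lemma C.2 applies with $\xi=0$, $\kappa=1$ and $\|E\|\le8\alpha^2/\gamma^2$. ∎

## D Proof of Theorem 3.4

*Part (a).* We use the notation of Appendix B. For $z\ge2$, the quantity $d(z)+\beta$ vanishes unless $z\le1+\zeta$. Hence

$$d(z)+\beta\le(\zeta+\beta)(1-2\theta_0)=\frac{(\zeta+\beta)\alpha}{1-\alpha}\le3\alpha<\beta.$$

Together with (8), this gives $D(1/\mu)<0$, so $\theta<\theta_0$. Therefore

$$s(2\alpha)-s(0)=a(\zeta-1)\big(1-\theta(1+\zeta)\big)>0.$$

For $x\in T_i$, Lemma A.1 gives

$$(K^t\mathbf 1_{S_j})(x)=-\frac{s(0)^t}{2r}-\frac{s(2\alpha)^t-s(0)^t}{2}\,\mathbf 1\{i=j\}.$$

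The correct class has strictly the lowest PFA score, so the error is $1$.

The penalized logistic objective is strongly convex, so it has a unique minimizer. Each function $\langle f(\cdot),b_l\rangle$ is constant on clusters. Hence projecting the weight vectors onto $\operatorname{span}(b_1,\dots,b_r)$ replaces the logits on each $S_j$ by their mean. By Jensen's inequality, this does not increase the objective, so the optimal weights lie in that span.

The $b_j$ are linearly independent, because the range of $F$ contains all mean-zero functions that are constant on clusters. Their Gram matrix is invariant under permutations of the classes. By uniqueness, the weight of class $j$ is $c\,b_j+c'\sum_lb_l$, with $c,c'$ independent of $j$.

If $c\le0$, the correct source logit is at most every other logit, and the objective is at least $\log r$. A small $c>0$ with $c'=0$ achieves less. Thus $c>0$, and the probe makes the same predictions as PFA with $t=1$.

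*Part (b).* The hypothesis implies $\theta<1/2$ and $\tau\ge\max\{2B,16/\gamma^2\}$. So Lemma C.1, (9) and (10) apply. The operator

$$R=K-s(0)(I-J)-s'(0)L$$

vanishes on constants and is diagonal in the basis of Lemma A.1. Consider a basis function with Laplacian eigenvalue $\ell$.

- If $\ell\le2\alpha$, the corresponding entry of $R$ has absolute value at most $2a\ell^2$, by (10).
- Otherwise $\ell\ge\gamma^2/2$. The entry of $K$ and the number $s(0)$ both lie in $[0,az_k]$, and $|s'(0)\ell|\le2a$. So the entry of $R$ has absolute value at most $3az_k$.

Hence $R=LR'L$ for some $R'$ with $\|R'\|\le12az_k/\gamma^4$. Using $\|L\Pi\|\le2\alpha$, we get

$$\mathbb E[\langle f(x),b_j\rangle\mid x\in T_i]=\frac{\langle\mathbf 1_{T_i},K\mathbf 1_{S_j}\rangle}{w(T_i)w(S_j)}=-s(0)-a(1-2\theta)\frac{\phi(T_i,S_j)}{w(S_j)}+\varepsilon_{ij},$$

where $|\varepsilon_{ij}|\le48az_k\alpha^2/(\gamma^4w_{\min})$. By (9), the value for $j\ne i$ exceeds the value for $j=i$ by at least

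$$\frac{a\alpha^2}{2w_{\max}}\Big((1-2\theta)\tau-\frac{192Bz_k}{\gamma^4}\Big).$$

This is positive by hypothesis, since $z_k=1/(1-\lambda_{k+1})$. ∎
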